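\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\ben}{p(\text{benefit})}
\newcommand{\harm}{p(\text{harm})}
\newcommand{\ATE}{\text{ATE}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title[]{A Short Proof of Pe\~na's Bounds on the Probabilities of Benefit and Harm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pe\~na (2023) bounds the probabilities of benefit and harm under unmeasured confounding in two ways, one based on sensitivity parameters and the other on a nondifferential proxy of a binary confounder. We give a short and self-contained proof of all these bounds. The main simplification concerns the proxy bounds, which were derived from several earlier theorems on monotonicity. We replace these theorems with one identity, obtained by regrouping a product of four numbers: At each exposure level, the fraction of the confounding bias removed by adjusting for the proxy is the squared correlation between the proxy and the confounder.
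\end{abstract}

\maketitle

\begin{figure}[h]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.5) (U) {$U$};
\node at (1,.5) (V) {$V$};
\path[->] (X) edge (Y);
\path[->] (U) edge (X);
\path[->] (U) edge (Y);
\path[->] (U) edge (V);
\end{tikzpicture}
\caption{The confounder $U$ is hidden. Its proxy $V$ is used only in Section \ref{sec:proxy}.}\label{fig:dag}
\end{figure}

\section{Introduction}

Figure \ref{fig:dag} shows an exposure $X\in\{x,x'\}$ and an outcome $Y\in\{y,y'\}$ with an unmeasured common cause $U$. Throughout, $t$ stands for either exposure level. We write $Y_t$ for the outcome that would result from setting $X=t$, and $y_t$ and $y'_t$ for the events $Y_t=y$ and $Y_t=y'$. We make the usual assumptions of consistency ($Y=Y_t$ when $X=t$), no confounding other than $U$ ($Y_t\perp X\,|\,U$), and positivity ($p(t|U)>0$). The quantities of interest are
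\[
\ben=p(y_x,y'_{x'}) \qquad\text{and}\qquad \harm=p(y_{x'},y'_x).
\]
Exchanging the labels $x$ and $x'$ turns one into the other, so it is enough to study the first. Tian and Pearl \cite{TP} show that
\begin{equation}\label{eq:TP}
\max\left\{\begin{array}{c}
0,\\ p(y_x)-p(y_{x'}),\\ p(y)-p(y_{x'}),\\ p(y_x)-p(y)
\end{array}\right\}
\leq\ben\leq
\min\left\{\begin{array}{c}
p(y_x),\\ 1-p(y_{x'}),\\ p(x,y)+p(x',y'),\\ p(y_x)-p(y_{x'})+d
\end{array}\right\}
\end{equation}
where $d=p(x,y')+p(x',y)$. The rows that can be computed from the observed data give only
\begin{equation}\label{eq:obs}
0\leq\ben\leq p(x,y)+p(x',y').
\end{equation}

The main result of Pe\~na \cite{Pena23} improves on Equation \ref{eq:obs} with the help of either sensitivity parameters (his Equations 8 and 9) or a proxy of $U$ (his Equations 12--19). His derivation takes Equation \ref{eq:TP} from \cite{TP}. For the proxy bounds, it also takes from \cite{OV,Pena20} the theorems that compare the adjusted and the true effects, and that is where most of the work lies. We prove the whole result, and Equation \ref{eq:TP} with it, from the rules of probability alone.

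Section \ref{sec:SA} treats the sensitivity bounds. Section \ref{sec:proxy} treats the proxy bounds and contains our main simplification, Equation \ref{eq:key}. Section \ref{sec:discussion} compares our proof with the earlier ones and records what we borrow from them.

\section{Bounds of $\ben$ and $\harm$ Via Sensitivity Parameters}\label{sec:SA}

In this section, $U$ may be discrete or continuous. The sensitivity parameters are
\[
m_t=\inf_u p(y|t,u) \qquad\text{and}\qquad M_t=\sup_u p(y|t,u).
\]
Benefit is the event $y_x$ with the event $y_{x'}$ removed. Hence, in each exposure group,
\[
\max\{0,\,p(t,y_x)-p(t,y_{x'})\}\leq p(t,y_x,y'_{x'})\leq\min\{p(t,y_x),\,p(t,y'_{x'})\}.
\]
As in \cite{DS,GD}, we add over the two groups and use consistency, which gives
\begin{equation}\label{eq:groups}
\begin{aligned}
\ben&\geq\max\{0,\,p(x,y)-p(x,y_{x'})\}+\max\{0,\,p(x',y_x)-p(x',y)\},\\
\ben&\leq\min\{p(x,y),\,p(x)-p(x,y_{x'})\}+\min\{p(x',y_x),\,p(x',y')\}.
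\end{aligned}
\end{equation}
A sum of two such maxima is the maximum of the four possible sums, and the same goes for minima. Since $p(x',y_x)=p(y_x)-p(x,y)$ and $p(x,y_{x'})=p(y_{x'})-p(x',y)$, these sums are the rows of Equation \ref{eq:TP}, which is thereby proven.

Only two terms in Equation \ref{eq:groups} are unobserved. Our assumptions give $p(y_x|x',U)=p(y|x,U)$, so $p(y_x|x')$ is an average of numbers between $m_x$ and $M_x$. This and the symmetric statement read
\begin{equation}\label{eq:cross}
p(x')m_x\leq p(x',y_x)\leq p(x')M_x \quad\text{and}\quad p(x)m_{x'}\leq p(x,y_{x'})\leq p(x)M_{x'}.
\end{equation}
Inserting them in Equation \ref{eq:groups} yields
\begin{equation}\label{eq:SA}
\begin{aligned}
\ben&\geq\max\{0,\,p(x,y)-p(x)M_{x'}\}+\max\{0,\,p(x')m_x-p(x',y)\},\\
\ben&\leq\min\{p(x,y),\,p(x)(1-m_{x'})\}+\min\{p(x')M_x,\,p(x',y')\}.
\end{aligned}
\end{equation}
These are Equations 8 and 9 of \cite{Pena23}, where the four possible sums are listed as rows.

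The informative regions can be read off Equation \ref{eq:SA}. The lower bound is positive exactly when $M_{x'}<p(y|x)$ or $m_x>p(y|x')$. The upper bound never exceeds that in Equation \ref{eq:obs}, and it is smaller exactly when $m_{x'}>p(y'|x)$ or $M_x<p(y'|x')$.\footnote{The remark in \cite{Pena23} that the upper bound is always more informative should thus be understood in the weak sense. The two bounds agree when, e.g., $m_{x'}=0$ and $M_x=1$.} The bounds on the average treatment effect in \cite[Section 2.1]{Pena23} also follow from Equation \ref{eq:cross}, because
\[
\ATE=p(y_x)-p(y_{x'})=p(x,y)+p(x',y_x)-p(x',y)-p(x,y_{x'}).
\]

\section{Bounds of $\ben$ and $\harm$ Via a Proxy}\label{sec:proxy}

Now let $U\in\{u,u'\}$ with $0<p(u)<1$, and let $V\in\{v,v'\}$ be a measured nondifferential proxy of $U$. That is, $V\perp(X,Y)\,|\,U$ and $p(v|u)\neq p(v|u')$.\footnote{That a proxy depends on $U$ is tacit in \cite{Pena23} and explicit in the proof of \cite[Theorem 1]{Pena20}, on which \cite{Pena23} relies. Section \ref{sec:example} shows that the bounds are false without it.} Note that $0<p(v|t)<1$, since $p(v|t)$ averages two distinct probabilities with positive weights. So all the conditional probabilities below are defined. In expectations and covariances, unprimed values are coded as 1 and primed values as 0.

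The bounds are stated in terms of the observable quantities
\begin{align*}
S_t&=p(y|t,v)p(v)+p(y|t,v')p(v'), & \ATE_{obs}&=S_x-S_{x'},\\
\Delta_t&=p(y|t,v)-p(y|t,v'), & \ATE_{crude}&=p(y|x)-p(y|x'),\\
\Gamma&=p(x|v)-p(x|v').
\end{align*}
In the terminology of \cite{Pena23}, $\Delta_x\Delta_{x'}\geq0$ says that $E[Y|X,V]$ is monotone in $V$. Similarly, $\Delta_t\Gamma\leq0$ says that one of $E[Y|t,V]$ and $E[X|V]$ is nonincreasing in $V$ and the other nondecreasing, while $\Delta_t\Gamma\geq0$ says that both are nonincreasing or both nondecreasing. The result to be proven is that, in each row of Table \ref{tab:bounds}, the condition implies the bound.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
Row & Condition & Bound on $\ben$\\
\hline
P12 & $\Delta_x\Delta_{x'}\geq0$ and $\ATE_{crude}\leq\ATE_{obs}$ & $\geq\ATE_{obs}$\\
P13 & $\Delta_x\Delta_{x'}\geq0$ and $\ATE_{obs}\leq\ATE_{crude}$ & $\leq\ATE_{obs}+d$\\
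\hline
P14 & $\Delta_x\Gamma\leq0$ and $\Delta_{x'}\Gamma\leq0$ & $\geq\max\{\ATE_{obs},\,p(y)-S_{x'},\,S_x-p(y)\}$\\
P15 & $\Delta_x\Gamma\geq0$ and $\Delta_{x'}\Gamma\geq0$ & $\leq\min\{S_x,\,1-S_{x'},\,\ATE_{obs}+d\}$\\
\hline
P16 & $\Delta_x\Gamma\leq0$ & $\geq S_x-p(y)$\\
P17 & $\Delta_x\Gamma\geq0$ & $\leq S_x$\\
P18 & $\Delta_{x'}\Gamma\leq0$ & $\geq p(y)-S_{x'}$\\
P19 & $\Delta_{x'}\Gamma\geq0$ & $\leq1-S_{x'}$\\
\hline
\end{tabular}
\medskip
\caption{The proxy bounds. Row P$n$ combined with Equation \ref{eq:obs} is Equation $n$ of \cite{Pena23}. Recall that $d=p(x,y')+p(x',y)$.}\label{tab:bounds}
\end{table}

Our only tool is the following. If a function $f$ on two points $z$ and $z'$ is averaged under two distributions $q$ and $r$, then
\begin{equation}\label{eq:two}
E_q[f]-E_r[f]=[f(z)-f(z')]\,[q(z)-r(z)].
\end{equation}
Fix $t$, and let
\begin{align*}
\alpha&=p(y|t,u)-p(y|t,u'), & \gamma&=p(v|u)-p(v|u'),\\
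\beta&=p(u|t,v)-p(u|t,v'), & \delta&=p(u)-p(u|t).
\end{align*}
By our assumptions, $p(y_t)$, $p(y|t)$, $p(y|t,v)$ and $p(y|t,v')$ are averages of the same function $p(y|t,U)$, under $p(U)$, $p(U|t)$, $p(U|t,v)$ and $p(U|t,v')$ respectively. Also, $p(v)$ and $p(v|t)$ are the averages of $p(v|U)$ under $p(U)$ and $p(U|t)$. So Equation \ref{eq:two} gives
\[
p(y_t)-p(y|t)=\alpha\delta,\qquad \Delta_t=\alpha\beta,\qquad p(v)-p(v|t)=\gamma\delta.
\]
Let $D_t=S_t-p(y|t)$ be the change produced by adjusting for the proxy. It is the difference between the averages of $p(y|t,V)$ under $p(V)$ and $p(V|t)$. Therefore,
\begin{equation}\label{eq:key}
\boxed{\,D_t=\Delta_t\,[p(v)-p(v|t)]=(\alpha\beta)(\gamma\delta)=\beta\gamma\,[p(y_t)-p(y|t)].\,}
\end{equation}
Finally, $\beta$ and $\gamma$ are the two regression slopes between $U$ and $V$ in the group $X=t$:
\[
\beta\,p(v|t)p(v'|t)=\cov(U,V|t)=\gamma\,p(u|t)p(u'|t).
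\]
Thus, $\beta\gamma$ is the squared correlation of $U$ and $V$ in that group, and $0<\beta\gamma\leq1$ because $\gamma\neq0$. By Equation \ref{eq:key}, $p(y_t)-S_t=(1/(\beta\gamma)-1)D_t$ is then a nonnegative multiple of $D_t$, and so
\begin{equation}\label{eq:rule}
D_t\geq0\ \Rightarrow\ p(y_t)\geq S_t \qquad\text{and}\qquad D_t\leq0\ \Rightarrow\ p(y_t)\leq S_t.
\end{equation}
In words, adjusting for the proxy moves $p(y|t)$ towards $p(y_t)$ and never past it. It remains to see that the conditions in Table \ref{tab:bounds} tell us the direction of the move.

\subsection{Bounds under Sign Conditions}

Note that
\[
p(x)[p(v|x)-p(v)]=p(x')[p(v)-p(v|x')]=\cov(X,V)=p(v)p(v')\,\Gamma.
\]
Hence, the first equality in Equation \ref{eq:key} gives
\begin{equation}\label{eq:signs}
\sgn D_x=-\sgn(\Delta_x\Gamma) \qquad\text{and}\qquad \sgn D_{x'}=\sgn(\Delta_{x'}\Gamma).
\end{equation}
Every row of Equation \ref{eq:TP} is nondecreasing in $p(y_x)$ and nonincreasing in $p(y_{x'})$. By Equations \ref{eq:rule} and \ref{eq:signs}, we may therefore replace $p(y_t)$ with $S_t$ in the lower bound if $\Delta_t\Gamma\leq0$, and in the upper bound if $\Delta_t\Gamma\geq0$. Doing so for one value of $t$ proves P16--P19, and doing so for both proves P14 and P15.

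\subsection{Bounds under Monotonicity}

If $\Delta_x\Delta_{x'}\geq0$, then $D_xD_{x'}\leq0$ by Equation \ref{eq:signs}. Moreover,
\[
\ATE_{obs}-\ATE_{crude}=D_x-D_{x'}.
\]
So the condition in P12 forces $D_x\geq0\geq D_{x'}$, and the condition in P13 forces $D_x\leq0\leq D_{x'}$. By Equation \ref{eq:rule}, we may replace both $p(y_x)$ and $p(y_{x'})$ with $S_x$ and $S_{x'}$ in Equation \ref{eq:TP}, in the lower bound in the first case and in the upper bound in the second. This gives P12 and P13, and completes the proof. \qed

\subsection{Example}\label{sec:example}

As a check of Equation \ref{eq:key}, take the exposed group in the example of \cite[Sections 2.2 and 3.3]{Pena23}, where
\begin{align*}
p(u)&=0.9 & p(x|u)&=0.2 & p(y|x,u)&=0.4 & p(v|u)&=0.8\\
&& p(x|u')&=0.6 & p(y|x,u')&=0.6 & p(v|u')&=0.3.
\end{align*}
Here $p(y|x)=0.45$, $p(y_x)=0.42$, $\beta=50/117$ and $\gamma=1/2$. Equation \ref{eq:key} says that $S_x=0.45-0.03\cdot25/117\approx0.4436$, and the definition of $S_x$ gives the same value, $\frac34\cdot\frac{19}{45}+\frac14\cdot\frac{33}{65}$. An analyst who does not see $U$ need only notice that adjustment lowered $0.45$ to $0.4436$ in order to conclude that $\ben\leq p(y_x)\leq S_x$.

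To see that $V$ must depend on $U$, let $V$ be an independent fair coin instead, and let $p(u)=1/2$, $p(x|u)=3/4$, $p(x|u')=1/4$ and $Y_x=Y_{x'}=U$. Then every condition in Table \ref{tab:bounds} holds, but $\ATE_{obs}=1/2$ while $\ben=0$.

\section{Discussion}\label{sec:discussion}

The bounds in this paper are due to Pe\~na \cite{Pena23}. What we contribute is a shorter route to them, chiefly to the proxy bounds. The original route has two stages. First, \cite{OV} orders the crude, adjusted and true effects under conditions of monotonicity in $U$. Second, \cite{Pena20} shows by a case analysis on log odds that monotonicity in $V$ implies monotonicity in $U$, so that the conditions can be tested. Rows P16--P19 need a further result from \cite{Pena20} about a single exposure level. Equation \ref{eq:key} replaces all of these. Since it is an equality whose factor $\beta\gamma$ is a square, we never have to determine in which direction $U$ acts on $X$, $Y$ or $V$.

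The simplest earlier proof of the first stage that we know is that of Zhang and Lee \cite{ZL}. In the binary case, it shows that positive dependence between $U$ and $V$ survives conditioning on $X$, deduces that monotonicity passes from $U$ to $V$, and then applies a covariance inequality for monotone functions twice, once to compare $S_t$ with $p(y_t)$ and once to compare it with $p(y|t)$. Its hypotheses concern $U$, so the second stage is still required to reach Table \ref{tab:bounds}. Our proof needs neither the transfers of monotonicity nor the two separate comparisons, and it gives the size of the remaining bias as well as its sign. On the other hand, \cite{ZL} covers ordinal and continuous confounders, whereas our argument is tied to a binary one, as are the proxy bounds of \cite{Pena23}. Further bias results for the binary model appear in \cite{SPG}, whose full text we have not been able to consult.

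The ingredients of Equation \ref{eq:key} are classical. The formula $p(y_t)-p(y|t)=\alpha\delta$ is the familiar product formula for confounding bias, see e.g. \cite{VA}. In linear models, it has long been known that adjusting for a covariate measured with error removes a fraction of the bias equal to the reliability of the measurement \cite{CR}. Our proof exploits that every function of a binary variable is linear, so that the same calculation is exact within each exposure group, with no model for the outcome. Related exact formulas for a misclassified binary confounder are given in \cite{Nab,HS} for regression and weighting estimators, and \cite{KP} recovers $p(y_t)$ when $p(V|U)$ is known. We have not seen Equation \ref{eq:key} used to derive the results of \cite{OV,Pena20,Pena23}.

Our gain in Section \ref{sec:SA} is more modest, as the original argument is already elementary. Equation \ref{eq:cross} is taken from it. Equation \ref{eq:groups} consists of the Fr\'echet inequalities within each exposure group, a way of obtaining Equation \ref{eq:TP} that can be found in \cite{DS,GD}. We merely insert the sensitivity parameters before expanding the sums rather than after. This makes the calculations in the appendix of \cite{Pena23} unnecessary, and it shows that each parameter acts on its own term of the bounds.

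\end{document}
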